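# Incurable Lookahead Pathology in Game-Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookahead pathology, in which deeper search produces worse decisions, has long been blamed on the rule used to back up heuristic evaluations. Nguyen and Ramanujan observed it for both Minimax and UCT in their critical win-loss games, which raises the question of whether any backup rule can avoid it. We show that above a threshold in the critical rate $\gamma$, none can. With any positive amount of heuristic error, even the Bayes-optimal use of the search frontier decays to random guessing. For branching factors $b\le 4$ the threshold is exactly $\sqrt b/(1+\sqrt b)$, and averaging attains it. For $b\ge 10^5$ it is exactly $b^{-1/(b-1)}$, and Minimax attains it. For all other $b$ we leave undecided an interval of critical rates shorter than $0.02$. We also find the exact rate at which a heuristic must improve with depth to prevent the decay.

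## 1 Introduction

A game-playing program evaluates positions some distance ahead and combines those evaluations into a decision. Minimax combines them by alternating maxima and minima. Monte-Carlo Tree Search (MCTS) algorithms such as UCT (Kocsis and Szepesvári 2006) use adaptive averages. Both rest on the expectation that looking further ahead makes evaluation errors matter less.

Beal (1980), Nau (1982) and Pearl (1983) showed that this expectation can fail for Minimax. Nguyen and Ramanujan (2024) introduced *critical win-loss games*, in which one parameter, the critical rate $\gamma$, controls how often a move throws away a win. They reported pathology for UCT at high critical rates, and gave a theoretical analysis for $\gamma=1$ with an exploration constant that grows with the budget. They also found alpha-beta search to be pathological at high critical rates, and asked whether a different bandit algorithm could mitigate the problem for MCTS.

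When two such different algorithms fail in the same games, the fault may lie with neither. We therefore ask: *in which games is every way of backing up deep evaluations pathological?*

The answer is not obvious, because the true values at any depth determine the correct move. With an exact heuristic, Minimax plays perfectly at every depth. We prove that at high critical rates an arbitrarily small error destroys all of this information. The result holds for every heuristic and every backup rule, with no limit on computation.

## 2 Background

### 2.1 Lookahead Pathology

Proposed alternatives to Minimax include product propagation, studied as a cure for pathology by Nau (1983), and Bayesian backups (Baum and Smith 1997). Zuckerman, Wilson and Nau (2018) take a different approach and cut off the search where a shallow evaluation appears more reliable. Lower bounds for UCT and its variants (Coquelin and Munos 2007; Orseau and Munos 2024) concern particular algorithms on specially built trees.

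Althöfer and Leader (1995) proved general pathology results for recursion trees with independent leaf values. Dependence among nearby values is the usual explanation for the absence of pathology in practice, and top-down models are designed to capture it. The closest earlier work is that of Schrüfer (1986). In a top-down win-loss model, he showed that Minimax removes small errors when the probability that a won position has exactly one winning move is below $1/b$. This is the condition $K<1$ below. His analysis concerns Minimax, and leaves open what other rules can do when the condition fails.

### 2.2 Reconstruction on Trees

Our question is a *reconstruction problem*: do observations deep in a tree carry information about its root? Kesten and Stigum (1966) gave a condition under which averages do. For Markov chains on trees, their bound is tight under very noisy observations (Janson and Mossel 2004) and for nearly symmetric binary chains (Borgs et al. 2006). Gu (2026) obtains exact thresholds for symmetric binary models with dependent siblings.

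Games are strongly asymmetric, since a lost position has only won children. Their nearest relative is the hard-core model, for which Bhatnagar, Sly and Tetali (2010) give asymptotic bounds. Zdeborová and Mézard (2008) introduced *small-noise reconstruction* for constraint problems whose leaves determine the root. They predicted its threshold by non-rigorous methods (see also Zdeborová and Krzakala 2011). Our problem is of that kind.

We borrow one standard tool from this area, the comparison of experiments (Blackwell 1953; Gu, Roozbehani and Polyanskiy 2020).

## 3 Critical Win-Loss Games

### 3.1 Game Tree Model

Fix $b\ge2$ and $0<\gamma\le1$. A node has type W if the player on move wins and type L otherwise. These are the choice nodes and forced nodes of Nguyen and Ramanujan. The root has type W, and each node has $b$ children:

- All children of an L node have type W.
- One uniformly chosen child of a W node has type L. Each other child independently has type W with probability $\gamma$, and type L otherwise.

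The game is deeper than the search, so no terminal node is reached. A root move is *correct* if it leads to an L node. Two numbers govern our results:

$$k=1-\gamma+\frac{\gamma}{b},\qquad K=b\gamma^{b-1}.$$

Here $k$ is the accuracy of a random guess, and $K/b$ is the probability that a W node has exactly one correct move.

### 3.2 Heuristics and Backup Rules

A *heuristic* is a pair $H=(w,l)$ of probability densities on an arbitrary space. Given the types, evaluations are independent, with density $w$ at W nodes and $l$ at L nodes. The *error* of $H$ is

$$\varepsilon(H)=\int\min(w,l).$$

It is the sum of the two error probabilities of the test that labels a node L when $l>w$ and W otherwise. By *Minimax* we mean the rule that backs up these labels and plays a move labeled L, if there is one.

This definition includes Gaussian noise and the Chess-derived histograms of Nguyen and Ramanujan. Indexing the densities by the winner, as they do, swaps $w$ and $l$ at alternate depths. This leaves $\varepsilon(H)$ and our results unchanged.

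A *backup rule of depth $d$* is any function, possibly randomized, from the $b^d$ evaluations at depth $d$ to a root move. It may depend on $b$, $\gamma$ and $H$. Let $\delta_d(H)$ be the highest probability of a correct move over all such rules.

**Definition.** The pair $(b,\gamma)$ is *incurable* if $\delta_d(H)\to k$ as $d\to\infty$ for every heuristic with $\varepsilon(H)>0$.

Every heuristic with $w\ne l$ has $\delta_1(H)>k$ (Lemma 1). In an incurable game with a noisy but informative heuristic, therefore, the best deep search is eventually strictly worse than the best one-ply search.

## 4 Results

### 4.1 Theoretical Analysis

Define

$$\gamma_b=\max\left\{\frac{\sqrt b}{1+\sqrt b},\ b^{-1/(b-1)}\right\}.$$

Then $\gamma<\gamma_b$ holds exactly when $bk^2>1$ or $K<1$.

**Theorem 1.**

**(a)** *If $b\le4$ or $b\ge10^5$, then $(b,\gamma)$ is incurable if and only if $\gamma\ge\gamma_b$.*

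**(b)** *If $b\ge5$ and $K\ge7/6$, then $(b,\gamma)$ is incurable.*

**(c)** *No pair with $\gamma<\gamma_b$ is incurable. If $K<1$, the accuracy of Minimax tends to $1$ whenever $\varepsilon(H)$ is small enough. If $bk^2>1$, then $\liminf_d\delta_d(H)>k$ whenever $\varepsilon(H)<1$.*

Part (c) adapts the arguments of Schrüfer and of Kesten and Stigum. The impossibility statements in (a) and (b) are our main contribution.

We sketch their proof here and give it in full in Appendices A–D. The difficulty is that the optimal rule is described by a recursion on probability distributions. We track the two-parameter family of integrals $\int wl/(\alpha l+\beta w)$. Singling out the designated winning move shows that one ply of search acts on $(\alpha,\beta)$ by a random linear map. Jensen's inequality replaces this map by its mean, and incurability reduces to an inequality for one explicit polynomial. That inequality recovers Schrüfer's condition at one end of its range and the Kesten–Stigum condition at the other.

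For large $b$ and $K$ near $1$, the polynomial inequality does not rule out a small, stable level of error. A second argument, based on pairs of ambiguous siblings, shows that small errors must keep growing.

Heuristics may become more accurate deeper in the game. The next theorem says how fast they must do so.

**Theorem 2.** *Let $(b,\gamma)$ be incurable with $K>1$, and let a search of depth $d$ use a heuristic $H_d$. If $\varepsilon(H_d)K^{d/2}\to0$, the accuracy of Minimax tends to $1$. If $\varepsilon(H_d)K^{d/2}\to\infty$, then $\delta_d(H_d)\to k$.*

When the heuristic is noisy enough, the conclusion survives unlimited search below the frontier.

**Theorem 3.** *Let $(b,\gamma)$ be incurable and $K\varepsilon(H)^2>1$. The best accuracy of an algorithm that reads all evaluations at depths $d,\dots,D$ tends to $k$ as $d\to\infty$, uniformly in $D\ge d$.*

### 4.2 Discussion

The table evaluates the bounds of Theorem 1, rounded to the digits shown.

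| $b$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 10 | 35 | 250 |
|---|---|---|---|---|---|---|---|---|---|---|
| Curable below | .586 | .634 | .667 | .691 | .710 | .726 | .743 | .774 | .901 | .9781 |
| Incurable from | .586 | .634 | .667 | .695 | .721 | .742 | .760 | .788 | .905 | .9787 |

The undecided interval has length at most $\ln(7/6)/(b-1)$, which is below $0.02$ for $b\ge9$. The table covers the smaller cases.

These thresholds are consistent with the experiments of Nguyen and Ramanujan. They found almost no pathology at $\gamma=0.5$, which lies below $\gamma_b$ for every $b$. They found it throughout at $\gamma=1$, which is incurable for every $b$. They also noted that Minimax remained pathological with a fine-grained heuristic. In an incurable game, no choice of granularity or noise distribution can prevent this.

The role of the branching factor is less familiar. At $\gamma=0.9$ the game is incurable for all $b\le32$. For $b\ge35$, Minimax with a sufficiently accurate heuristic tends to perfect play. Extra moves help here because they make unique winning moves rare.

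Standard UCT retains shallow evaluations in its averages and visit counts, so it is not a backup rule in our sense. Theorem 3 does cover every MCTS algorithm, with any bandit rule and budget, that consults the heuristic only at depth $d$ or more.

### 4.3 Broader Impacts

Under the hypotheses of Theorem 3, a remedy for pathology must continue to rely on shallow evaluations, as that of Zuckerman, Wilson and Nau does. Improving the treatment of deep evaluations cannot suffice. Theorem 2 also gives a horizon. For small $\varepsilon$, the best accuracy falls from nearly $1$ to nearly $k$ within a bounded number of plies of depth $2\ln(1/\varepsilon)/\ln K$.

## 5 Conclusions

At high critical rates, lookahead pathology is a property of the game, and no backup rule avoids it. We determined the boundary exactly for $b\le4$ and $b\ge10^5$. For $5\le b<10^5$, the cases with $\gamma\ge\gamma_b$ and $K<7/6$ are not settled by Theorem 1, and we do not claim that $\gamma_b$ is the threshold for all such $b$. It would also be useful to treat critical rates that vary between positions, as they do in Chess.

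# Supplementary Material

Throughout, we write

$$n=b-1,\qquad \lambda=\frac{b(1-\gamma)}{\gamma},\qquad \kappa=\frac{\sqrt K}{b}\le1,\qquad \rho=\frac{\lambda}{\sqrt K}.$$

## A On Comparing Heuristics

The evaluations of a node's $b$ children together form a heuristic $TH=(w',l')$ for that node. Put $m=\gamma w+(1-\gamma)l$, and let a subscript $i$ denote evaluation at the $i$th coordinate. Then

$$l'=\prod_{i=1}^b w_i,\qquad w'=\frac1b\sum_{i=1}^b l_i\prod_{j\ne i}m_j. \tag{1}$$

Thus $T^dH$ describes the evaluations $d$ plies below a node, and $\delta_{d+j}(H)=\delta_d(T^jH)$.

**Lemma 1.** *With $\Delta=1-\varepsilon(T^{d-1}H)$, we have $k+\gamma\Delta/b\le\delta_d(H)\le k+b\Delta$.*

*Proof.* Let $(w,l)$ denote $T^{d-1}H$, so that $\Delta$ is the total variation distance between $w$ and $l$. Replacing $l$ by $w$ at every L child of the root changes the probability of any event by at most $b\Delta$. After this replacement the observations are independent of the children's types, and every rule has accuracy $k$.

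For the lower bound, play move 1 if its observation satisfies $l>w$, and move 2 otherwise. By symmetry, the accuracy is $k+\Delta\Pr(\text{child 1 is L and child 2 is W})$. This probability is at least $\gamma/b$. ∎

Incurability is therefore equivalent to $\varepsilon(T^dH)\to1$ for all $H$ with $\varepsilon(H)>0$.

For $\alpha,\beta>0$, define

$$\Phi_H(\alpha,\beta)=\int\frac{wl}{\alpha l+\beta w},$$

with integrand $0$ where $wl=0$. As a function of $(\alpha,\beta)$, this is convex, nonincreasing in each argument, and homogeneous of degree $-1$. It satisfies

$$\frac{\varepsilon(H)}{\alpha+\beta}\le\Phi_H(\alpha,\beta)\le\frac{\varepsilon(H)}{\min(\alpha,\beta)}. \tag{2}$$

Write $\tilde H\preceq H$ if $\tilde H$ is obtained by passing the output of $H$ through a random map that does not depend on the node's type. Applying that map to each child gives $T\tilde H\preceq TH$. The integrands of $\varepsilon$ and $\Phi$ are concave and homogeneous of degree one in $(w,l)$. The data-processing inequality therefore gives

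$$\tilde H\preceq H\quad\Longrightarrow\quad\varepsilon(\tilde H)\ge\varepsilon(H)\ \text{ and }\ \Phi_{\tilde H}\ge\Phi_H. \tag{3}$$

For $0<\eta<1$, let $\mathrm{Er}_\eta$ be the heuristic that outputs "?" with probability $\eta$ and the true type otherwise. Then

$$\varepsilon(H)\ge\eta\quad\Longrightarrow\quad H\preceq\mathrm{Er}_\eta. \tag{4}$$

To see this, put $f=\min(w,l)/\varepsilon(H)$. On the outputs "?", W and L, sample from $f$, $(w-\eta f)/(1-\eta)$ and $(l-\eta f)/(1-\eta)$ respectively.

In particular, the convergence in an incurable game is uniform:

$$\sup_{H:\ \varepsilon(H)\ge\eta}\delta_d(H)=\delta_d(\mathrm{Er}_\eta)\to k. \tag{5}$$

## B Deriving a Criterion for Incurability

In this appendix $\gamma<1$. Define

$$\phi(H)=\Phi_H(1-\gamma,\gamma)=\int\frac{wl}{m}.$$

We have $m\,(\gamma l+(1-\gamma)w)-wl=\gamma(1-\gamma)(w-l)^2$. Dividing by $m$, integrating and applying Cauchy–Schwarz gives

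$$1-\phi(H)=\gamma(1-\gamma)\int\frac{(w-l)^2}{m}\ \ge\ 4\gamma(1-\gamma)\,(1-\varepsilon(H))^2. \tag{6}$$

For $\phi\in[0,1]$, set

$$a_1(\phi)=\frac{1+n(1-\gamma)\phi}{b},\qquad a_2(\phi)=\left(\frac{1-(1-\gamma)\phi}{\gamma}\right)^{n},\qquad a_3(\phi)=\frac{n\gamma\phi}{b},$$

and let $g=a_1a_2+a_3$.

**Lemma 2.** *For every $H$ and all $\alpha,\beta>0$, with the $a_i$ evaluated at $\phi(H)$,*

$$\Phi_{TH}(\alpha,\beta)\ \ge\ \Phi_H(\beta a_1,\ \alpha a_2+\beta a_3).$$

*Proof.* The integrand $w'l'/(\alpha l'+\beta w')$ vanishes unless every $w_i>0$, so we restrict to that set. The factor $l'/(\alpha l'+\beta w')$ is symmetric in the $b$ coordinates. By (1), we may therefore replace $w'$ in the numerator by $l_1\prod_{j\ge2}m_j$.

Put

$$S=\sum_{j\ge2}\frac{l_j}{m_j},\qquad \Pi=\prod_{j\ge2}\frac{w_j}{m_j}.$$

Then

$$\frac{\alpha l'+\beta w'}{\prod_{j\ge2}m_j}=\alpha w_1\Pi+\frac\beta b\,(l_1+m_1S)=\tilde\alpha\, l_1+\tilde\beta\, w_1,$$

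where

$$\tilde\alpha=\frac{\beta}{b}\bigl(1+(1-\gamma)S\bigr),\qquad \tilde\beta=\alpha\Pi+\frac{\beta\gamma}{b}S.$$

The remaining numerator is $l_1w_1\prod_{j\ge2}w_j$. Integrating over the first coordinate gives the exact identity

$$\Phi_{TH}(\alpha,\beta)=\mathbb E\,\Phi_H(\tilde\alpha,\tilde\beta),$$

where coordinates $2,\dots,b$ are independent with density $w$.

Under this law $\mathbb E[l_j/m_j]=\phi$. Since $\gamma w_j/m_j+(1-\gamma)l_j/m_j=1$, we also have $\mathbb E[w_j/m_j]=(1-(1-\gamma)\phi)/\gamma$. Hence $\mathbb E\tilde\alpha=\beta a_1$ and $\mathbb E\tilde\beta=\alpha a_2+\beta a_3$. Jensen's inequality completes the proof. ∎

**Proposition 3.** *Let $\gamma<1$. Suppose that for some $\phi_0>0$:*

*(i) $\liminf_d\phi(T^dH)\ge\phi_0$ for every $H$ with $\varepsilon(H)>0$;*

*(ii) $g(\phi)<1$ for all $\phi\in[\phi_0,1)$.*

*Then $(b,\gamma)$ is incurable.*

*Proof.* By (3) and (4), it suffices to show that $\varepsilon(H_d)\to1$ for $H_d=T^d\mathrm{Er}_\eta$, whenever $0<\eta<\phi_0\min(\gamma,1-\gamma)$.

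By (i) and (2), there is a $j_0$ such that $\varepsilon(H_j)\ge\eta$ for all $j\ge j_0$. For such $j$, (4) gives $H_j\preceq H_0$, and hence $H_{d+j}\preceq H_d$ for every $d$. By (3),

$$\liminf_j\Phi_{H_j}(\alpha,\beta)\ge\sup_d\Phi_{H_d}(\alpha,\beta).$$

So for all $\alpha,\beta>0$ the sequence $\Phi_{H_d}(\alpha,\beta)$ converges, and by (2) its limit is positive and finite. In particular, $\phi_d=\phi(H_d)$ converges to some $\phi_*\in[\phi_0,1]$.

Suppose $\phi_*<1$. By (ii), we can choose $\alpha>a_1(\phi_*)$ with $\alpha a_2(\phi_*)+a_3(\phi_*)<1$. By continuity, there is an $r<1$ such that for all large $d$,

$$a_1(\phi_d)\le r\alpha,\qquad \alpha a_2(\phi_d)+a_3(\phi_d)\le r.$$

Lemma 2 now gives

$$\Phi_{H_{d+1}}(\alpha,1)\ge\Phi_{H_d}(r\alpha,r)=\Phi_{H_d}(\alpha,1)/r.$$

This contradicts convergence to a positive finite limit. Hence $\phi_*=1$, and (6) gives $\varepsilon(H_d)\to1$. ∎

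## C On the Growth of Small Errors

This appendix supplies hypothesis (i). Let $u=\kappa l/w$, evaluated at a sample from $w$, and let $u_1,\dots,u_b$ be independent copies. Since $m/w=\gamma(1+\rho u)$, equation (1) shows that under $l'$,

$$\frac{w'}{l'}=\kappa X,\qquad X=\sum_i u_i\prod_{j\ne i}(1+\rho u_j)=\sum_{j=1}^b j\rho^{j-1}e_j(u). \tag{7}$$

Here $e_j$ is the $j$th elementary symmetric polynomial.

### C.1 The Case $K>1$

Define $M(H)=b\int\min(w,\kappa l)=b\,\mathbb E\min(u,1)$. Then

$$\sqrt K\,\varepsilon(H)\le M(H)\le b\,\varepsilon(H). \tag{8}$$

By (7), $M(TH)=\sqrt K\,\mathbb E\min(X,1)$. Since $X\ge\sum u_i$, we have $\min(X,1)\ge1-\prod_i(1-\min(u_i,1))$. Therefore

$$M(TH)\ge\sqrt K\,\bigl(1-e^{-M(H)}\bigr)\ge\sqrt K\,\frac{M(H)}{1+M(H)}. \tag{9}$$

**Lemma 4.** *If $K>1$ and $\varepsilon(H)>0$, then*

$$\varepsilon(T^dH)\ge\frac1b\left(\frac{1}{\varepsilon(H)K^{d/2}}+\frac1{\sqrt K-1}\right)^{-1}.$$

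*If also $\gamma<1$, hypothesis (i) holds with $\phi_0=(\sqrt K-1)/b$.*

*Proof.* Inequality (9) says that $1/M(TH)\le K^{-1/2}(1/M(H)+1)$. Iterate this and apply (8). The last claim follows because $\phi\ge\varepsilon$ by (2). ∎

### C.2 The Case of $K$ Near $1$

The bound of Lemma 4 degenerates as $K\downarrow1$. The next bound does not.

**Lemma 5.** *If $b\ge6$, $K\ge1$ and $\rho\ge11$, then hypothesis (i) holds with $\phi_0=1/(2b(1-\gamma))$.*

*Proof.* For $\tau>0$, define

$$F_H(\tau)=b\,\mathbb E\frac{\tau u}{1+\tau u}=\tau\sqrt K\,\Phi_H(\tau\kappa,1).$$

This is nondecreasing in $\tau$, and $F_H(\rho)=b(1-\gamma)\phi(H)$. It therefore suffices to show that $F_{T^dH}(3)\ge1/2$ for all large $d$.

Let $A=F_H(3)$ and $B=3F_H(1/3)$, and let $A',B'$ be the same quantities for $TH$. By (7), $F_{TH}(\tau)=\tau\sqrt K\,\mathbb E[X/(\tau+X)]$. As $K\ge1$,

$$A'\ge3\left(1-\mathbb E\frac1{1+X/3}\right),\qquad B'\ge1-\mathbb E\frac1{1+3X}. \tag{10}$$

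*Step 1: a closed pair of inequalities.* Put

$$p_i=\frac{u_i}{3+u_i},\qquad q_i=\frac{3u_i}{1+3u_i},\qquad y=1-\frac Ab.$$

Then $\mathbb Ep_i=B/(3b)$ and $\mathbb E(1-q_i)=y$.

Comparing coefficients in (7) gives $1+3X\ge\prod(1+3u_i)$. By (10),

$$B'\ge V(A):=1-y^b. \tag{11}$$

Next let $h=3\rho-1\ge32$, so that $(1+\rho u_i)(1-p_i)=1+hp_i$. Then

$$
\begin{aligned}
\left(1+\frac X3\right)\prod_i(1-p_i)&=\prod_i(1-p_i)+\sum_ip_i\prod_{j\ne i}(1+hp_j)\\
&=1+\sum_{j\ge2}\bigl(jh^{j-1}+(-1)^j\bigr)e_j(p)\\
&\ge1+\sum_{j\ge2}8^je_j(p)\ \ge\ \frac{\prod_i(1+8p_i)}{1+8\sum_ip_i}.
\end{aligned}
$$

The first inequality uses $2h+1\ge64$, and $j\,32^{j-1}-1\ge8^j$ for $j\ge3$.

We have $(1-p_i)/(1+8p_i)=1-q_i$, and so $8p_i(1-q_i)=q_i-p_i$. Rearranging the last display gives

$$\frac1{1+X/3}\le\prod_i(1-q_i)+\sum_i(q_i-p_i)\prod_{j\ne i}(1-q_j).$$

Take expectations, using independence, and apply (10):

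$$A'\ge U(A,B):=3\bigl(1-y^b-Ay^{b-1}\bigr)+By^{b-1}. \tag{12}$$

Let $\theta=n/b$. For $0\le A\le b$, the function $V$ is increasing, $V(A)\le A$, and $U$ is nondecreasing in $B$. Also,

$$\partial_AU=\theta y^{b-2}(3A-B). \tag{13}$$

*Step 2: the function $J(A)=U(A,V(A))-A$ is positive on $(0,1/2]$.* We have $J(0)=0$. Let $0<A\le1/2$ and $x=-n\ln y$. By (13),

$$J'(A)=\theta y^{b-2}\bigl(3A-V(A)\bigr)+y^{2n}-1=e^{-x}\left[\frac{\theta A}{y}\left(3-\frac{V(A)}A\right)-2\sinh x\right].$$

We use three estimates:

- Since $-\ln y\le(1-y)/y$ and $y\ge\theta$, we have $0<x\le\theta A/y\le A$.
- By Bonferroni's inequality and $\theta\ge5/6$, we have $V(A)/A\le1-\theta A/2+A^2/6\le1-A/3$.
- For $x\le1$, we have $2\sinh x\le2x+x^3/2$.

The bracket is therefore at least $x(2+A/3)-2x-xA^2/2=xA(1/3-A/2)>0$.

*Step 3: iteration.* Let $A_d,B_d$ be the values for $T^dH$. For $t\in(0,1/2]$, say that depth $d$ *reaches* $t$ if $A_d\ge t$ and $B_d\ge V(t)$.

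Suppose it does. By (11)–(13) and $V(t)\le t$,

$$A_{d+1}\ge U(A_d,V(t))\ge U(t,V(t))=t+J(t),\qquad B_{d+1}\ge V(t).$$

So every later depth reaches $t$. Applying the inequalities once more shows that depth $d+2$ reaches $\min(t+J(t),1/2)$.

Since $\varepsilon(H)>0$, depth $0$ reaches some $t_0>0$. By Step 2, $J$ has a positive minimum on $[t_0,1/2]$. Hence all large depths reach $1/2$. ∎

## D Deriving the Thresholds

### D.1 Incurability for $\gamma<1$

Substitute $z=n(1-\gamma)\phi$, which ranges over $[0,\bar z]$ with $\bar z=n(1-\gamma)$. Then $g(\phi)=G(z)$, where

$$G(z)=\frac{\psi(z)}K+\frac z\lambda,\qquad \psi(z)=(1+z)\left(1-\frac zn\right)^n.$$

For $0\le z<n$,

$$\psi'(z)=-\frac bn\,z\left(1-\frac zn\right)^{n-1},\qquad \psi''(z)=-\frac bn\,(1-z)\left(1-\frac zn\right)^{n-2}.$$

Thus $G$ is strictly concave on $[0,1]$ and convex on $[1,n]$. Direct substitution gives

$$G(0)=\frac1K,\qquad G(\bar z)=1,\qquad G'(\bar z)=\frac1\lambda-\frac\lambda b.$$

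By convexity,

$$\text{if }G(1)<1,\text{ then }G(z)<1\text{ whenever }1\le z<\bar z. \tag{14}$$

We now verify the hypotheses of Proposition 3 in three cases.

**Case 1: $b\le4$ and $\gamma\ge\sqrt b/(1+\sqrt b)$.** Here $\lambda\le\sqrt b$, so $G'(\bar z)\ge0$. Also $\bar z\le\sqrt b-1\le1$, so $G$ is strictly concave on $[0,\bar z]$. It is therefore strictly increasing there, and $G<1$ on $[0,\bar z)$. This proves (ii). Taking $z=0$ shows that $K>1$, so Lemma 4 gives (i).

**Case 2: $b\ge5$ and $K\ge7/6$.** Lemma 4 gives (i). The maximum of $-\psi'$ on $[0,n]$ is attained only at $z=1$, and equals $s=\frac bn(1-1/n)^{n-1}$.

If $1/\lambda\ge s/K$, then $G$ is strictly increasing and (ii) follows. Otherwise, for $0\le z\le1$,

$$K\,G(z)\le\psi(z)+sz\le\psi(1)+s=\left(3-\frac1n\right)\left(1-\frac1n\right)^{n-1}.$$

With $x=1/n$, the logarithm of the right side is

$$\ln(3-x)-1+\sum_{j\ge1}\frac{x^j}{j(j+1)}.$$

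This is increasing in $x\in(0,1)$, since its derivative is at least $1/2-1/(3-x)$. The right side is therefore at most its value at $n=4$, which is $297/256<7/6$. So $G<1$ on $[0,1]$, and (14) gives (ii).

**Case 3: $b\ge10^5$ and $1\le K<7/6$.** Since $K=b(1+\lambda/b)^{-n}\ge be^{-\lambda}$, we have $\lambda\ge\ln(b/K)>11.3$. For $0\le z\le1$,

$$\psi(z)\le(1+z)e^{-z}=1-z^2\int_0^1te^{-zt}\,dt\le1-\left(1-\frac2e\right)z^2\le1-\frac{z^2}4.$$

If $K\ge1.05$, Lemma 4 gives (i). On $[0,1]$,

$$G(z)\le\frac{1-z^2/4}{1.05}+\frac z{11}\le\frac1{1.05}+\frac{1.05}{121}<1,$$

and (14) gives (ii).

If $K<1.05$, then $\rho>11.3/\sqrt{1.05}>11$. Lemma 5 gives (i), with $\phi_0$ corresponding to $z_0=n/(2b)>4/11$. On $[z_0,1]$,

$$G(z)\le1-\frac{z^2}4+\frac z{11}<1,$$

and (14) again gives (ii).

### D.2 Incurability for $\gamma=1$

Let $\varepsilon(H)>0$. Let $R_d$ be the likelihood ratio $l/w$ of $T^dH$ at a sample from its W density, so that $\mathbb ER_d\le1$. Let $\bar R_d$ be the mean of $b$ independent copies $R_d^{(i)}$. By (1), the ratio $w'/l'$ has the law of $\bar R_d$ under $l'$. Jensen's inequality gives

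$$\varepsilon(T^{d+1}H)=\mathbb E\min(\bar R_d,1)\ge\mathbb E\min(R_d,1)=\varepsilon(T^dH).$$

These errors therefore increase to a limit $r\in(0,1]$.

Computing $\int\sqrt{w'l'}$ in two ways gives $\mathbb E\sqrt{R_{d+1}}=\mathbb E\sqrt{\bar R_d}\ge\mathbb E\sqrt{R_d}$. This sequence is bounded, so its increments vanish:

$$\mathbb E\left[\sqrt{\bar R_d}-\frac1b\sum_i\sqrt{R_d^{(i)}}\right]\to0.$$

The expression in brackets is continuous and nonnegative, and it vanishes only when all the copies agree. The laws of the $R_d$ are tight, and every weak limit must therefore be a point mass. Its location is at most $1$ because $\mathbb ER_d\le1$. It equals $r$ because $\mathbb E\min(R_d,1)\to r$. Hence $R_d\to r$ and $\bar R_d\to r$ in probability.

Finally,

$$\mathbb E\frac{R_{d+1}}{R_{d+1}+2}=\Phi_{T^{d+1}H}(1,2)=\mathbb E\frac{\bar R_d}{1+2\bar R_d}.$$

In the limit, $r/(r+2)=r/(1+2r)$, so $r=1$.

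Sections D.1 and D.2 prove Theorem 1(b) and the "if" direction of Theorem 1(a). The "only if" direction follows from part (c), which we prove next.

### D.3 Below the Threshold

*Minimax.* Let $\nu_W$ and $\nu_L$ be the probabilities that a W node and an L node at a given height are mislabeled. One ply higher,

$$\nu_L'=1-(1-\nu_W)^b\le b\nu_W,$$

$$\nu_W'=\nu_L\bigl(\gamma(1-\nu_W)+(1-\gamma)\nu_L\bigr)^n\le\nu_L(\gamma+\nu_L)^n.$$

Let $\xi_j=\max(\nu_L,\nu_W/\kappa)$ at height $j$ above the frontier. Since $b\kappa=\gamma^n/\kappa=\sqrt K$,

$$\xi_0\le\varepsilon(H)/\kappa,\qquad \xi_{j+1}\le\sqrt K\,\xi_j\,e^{b\xi_j/\gamma}. \tag{15}$$

Minimax plays correctly if all children of the root are labeled correctly. Its failure probability at depth $d$ is thus at most $b\xi_{d-1}$. If $K<1$ and $\varepsilon(H)$ is so small that $\sqrt Ke^{b\xi_0/\gamma}<1$, this tends to $0$ geometrically.

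*Averaging.* Let $bk^2>1$ and $\varepsilon(H)<1$. Choose an affine function $Y_0$ of the indicator of $\{l>w\}$ with mean $1$ at L nodes and mean $-k$ at W nodes. Define

$$Y_{j+1}=-\frac1{bk}\sum_{i=1}^bY_j^{(i)},$$

where the sum runs over the children. The means remain $1$ and $-k$, because a W node has on average $bk$ children of type L.

Let $v_j$ be the larger of the two conditional variances of $Y_j$. Given the designated child, the summands are independent, and the mean of their sum does not depend on which child is designated. Hence

$$v_{j+1}\le\frac{bv_j+n\gamma(1-\gamma)(1+k)^2}{b^2k^2}\le\frac{v_j+1}{bk^2},$$

and the $v_j$ are bounded. With $(w,l)$ now denoting $T^jH$, Cauchy–Schwarz gives

$$(1+k)^2=\left(\int Y_j\,(l-w)\right)^2\le\int Y_j^2\,(l+w)\int|l-w|\le4(v_j+1)\bigl(1-\varepsilon(T^jH)\bigr).$$

By Lemma 1, $\liminf_d\delta_d(H)>k$. This completes the proof of Theorem 1. ∎

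## E On Improving Heuristics and Searching Below the Frontier

**Proof of Theorem 2.** Suppose first that $\varepsilon(H_d)K^{d/2}\to0$. In the search of depth $d$, we then have $\xi_0K^{d/2}\to0$. We claim that for large $d$, $\xi_j\le2\xi_0K^{j/2}$ for all $j\le d$. If this holds below height $j$, then (15) gives

$$\xi_j\le\xi_0K^{j/2}\exp\left(\frac{2b\,\xi_0K^{d/2}}{\gamma(\sqrt K-1)}\right),$$

and the exponential is at most $2$ for large $d$. So the failure probability, which is at most $b\xi_{d-1}$, tends to $0$.

Now suppose that $\varepsilon(H_d)K^{d/2}\to\infty$. Fix $j\ge1$ and put $\eta=(\sqrt K-1)/(2b)$. By Lemma 4, $\varepsilon(T^{d-j}H_d)\ge\eta$ for all large $d$. For such $d$,

$$k\le\delta_d(H_d)=\delta_j(T^{d-j}H_d)\le\delta_j(\mathrm{Er}_\eta).$$

Let $d\to\infty$ and then $j\to\infty$, and apply (5). ∎

**Proof of Theorem 3.** Let $H^{(j)}$ be the heuristic consisting of a node's own evaluation and those of all its descendants within $j$ plies. Then $H^{(0)}=H$, and $H^{(j+1)}$ is the product of $H$ and $TH^{(j)}$, which are independent given the node's type.

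For two such factors $(w,l)$ and $(\tilde w,\tilde l)$,

$$\min(w\tilde w,\kappa l\tilde l)\ge\min(w,l)\min(\tilde w,\kappa\tilde l).$$

So $M(H^{(j+1)})\ge\varepsilon(H)M(TH^{(j)})$. By (9),

$$\frac1{M(H^{(j+1)})}\le\frac1{\varepsilon(H)\sqrt K}\left(\frac1{M(H^{(j)})}+1\right).$$

Since $\varepsilon(H)\sqrt K>1$, these reciprocals are bounded. By (8), there is an $\eta\in(0,1)$ with $\varepsilon(H^{(j)})\ge\eta$ for all $j$.

An algorithm that reads depths $d,\dots,D$ is a backup rule of depth $d$ for the heuristic $H^{(D-d)}$. The theorem follows from (5). ∎
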